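# Admissible Isotonic Regression Estimators of Two Ordered Location/Scale Parameters: A Short Distribution-Free Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous estimation of two parameters satisfying $\theta_1\le\theta_2$ is studied under a weighted sum of squared errors. For bivariate location and scale models, Garg and Misra (2023) determined which isotonic regression estimators built from the best equivariant estimator are admissible within their class. They assume log-concavity in the location model and several monotonicity conditions in the scale model. We prove both results by one elementary argument, which compares two estimators through the midpoint of their mixing constants. The argument uses no stochastic ordering, no continuity and no shape condition, and it applies to arbitrary models and initial estimators. We also show that, in the log-concave location model, the admissible mixing constants always form a half-line.

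**Keywords:** Admissibility; Best equivariant estimator; Isotonic regression; Mixed estimators; Ordered parameters.

## 1. Introduction

Suppose that the distribution of an observation $X$ depends on an unknown pair $\theta=(\theta_1,\theta_2)$, which ranges over a set $\Theta_0\subseteq\{\theta\in\mathbb R^2:\theta_1\le\theta_2\}$. The pair is to be estimated under the loss
$$
L(\theta,a)=p_1(a_1-\theta_1)^2+p_2(a_2-\theta_2)^2,\qquad a\in\mathbb R^2, \tag{1.1}
$$
with known weights $p_1,p_2>0$. An estimator designed for the unrestricted problem, such as the best location or scale equivariant estimator (BLEE or BSEE), may put its two components in the wrong order. The isotonic regression estimators, or mixed estimators, then replace the components by linear combinations governed by a mixing constant $\alpha$. The question is which values of $\alpha$ cannot be improved upon. Background on order restricted estimation is given in Barlow et al. (1972) and van Eeden (2006).

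Mixed estimators go back to Katz (1963). Admissibility within their class was first settled one model at a time: by Kumar and Sharma (1988) for two normal means, by Jin and Pal (1991) for exponential locations, by Vijayasree and Singh (1991) for exponential scales, and by Patra and Kumar (2017) for bivariate normal means. Garg and Misra (2023), cited below as GM, treated general location and scale families. Their main result (GM, Theorems 4.1 and 5.1) says that the admissible constants form an interval with endpoints $p_1/(p_1+p_2)$ and a model-dependent value $\alpha_\infty$. It also says that, outside this interval, moving $\alpha$ towards the interval improves the estimator. Garg and Misra (2022) treat componentwise estimation by the same method.

The proof in GM, which is the only one we know at this level of generality, starts from the constant that minimizes the risk at a fixed $\theta$. It then takes three steps.

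1. The minimizer is written as an expectation under an auxiliary density. It is shown to be monotone using the likelihood ratio order and a comparison result of Misra and van der Meulen (2003).
2. Continuity of the minimizer is invoked to show that every constant in the interval, other than $\alpha_\infty$, is optimal at some $\theta$.
3. A finite $\alpha_\infty$ is left to a separate argument by contradiction, which is not written out.

We keep the starting point. The formula for the minimizer in the two models is due to GM, and the use of the range of such minimizers is commonly credited to Brewster and Zidek (1974). Our contribution is to remove the three steps. An admissible constant need not be shown to be optimal anywhere: it is enough that it beats each single rival somewhere. Since the risk is a parabola in $\alpha$, this follows from the definition of an infimum. The location and scale models, endpoints included, are thereby handled together and without the shape assumptions.

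Section 2 fixes the notation, and Section 3 contains the whole admissibility proof. Sections 4 and 5 specialize it to the location and scale models. They also evaluate $\alpha_\infty$ in several cases and check that it agrees with the limit used in GM. No result of GM is used.

## 2. Some Definitions and Notation

Write $R(\theta,d)=E_\theta L(\theta,d)$ and $x_+=\max\{x,0\}$. One estimator *dominates* another if its risk is nowhere larger on $\Theta_0$ and is somewhere smaller. A member of a class is *admissible within the class* if no other member dominates it. The words increasing and decreasing are meant in the weak sense.

Fix an estimator $\delta=(\delta_1,\delta_2)$, and let
$$
V=(\delta_1-\delta_2)_+
$$
be the amount by which it violates the order. The mixed estimators based on $\delta$ are
$$
\delta^M_\alpha=\Big(\delta_1-(1-\alpha)V,\ \ \delta_2+\frac{p_1}{p_2}(1-\alpha)V\Big),\qquad \alpha\in\mathbb R, \tag{2.1}
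$$
and $\mathcal D$ denotes their class. When $\delta$ is the BLEE or the BSEE, these are the estimators (4.5)–(4.6) or (5.3)–(5.4) of GM.

**Assumption A.** The risk of $\delta$ is finite on $\Theta_0$, and $P_{\theta^*}(V>0)>0$ for some $\theta^*\in\Theta_0$ with $\theta_1^*=\theta_2^*$.

Let $\Theta_+=\{\theta\in\Theta_0:P_\theta(V>0)>0\}$. Outside $\Theta_+$, all members of $\mathcal D$ agree almost surely and so have the same risk. On $\Theta_+$, Assumption A gives $0<E_\theta V^2<\infty$. Define
$$
\alpha_0=\frac{p_1}{p_1+p_2},\qquad
\tau(\theta)=\frac{(\theta_2-\theta_1)\,E_\theta V}{E_\theta V^2},\qquad
m(\theta)=\alpha_0-(1-\alpha_0)\tau(\theta), \tag{2.2}
$$
and let $\alpha_\infty=\inf_{\Theta_+}m$, which may be $-\infty$. Since $\tau\ge0$ and $\tau(\theta^*)=0$,
$$
\alpha_\infty\le m(\theta)\le\alpha_0=m(\theta^*),\qquad\theta\in\Theta_+. \tag{2.3}
$$

## 3. A General Result on Admissibility Among Mixed Estimators

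**Lemma 3.1.** *Let Assumption A hold and let $\theta\in\Theta_+$. Then $R(\theta,\delta^M_\alpha)$ is a strictly increasing function of $|\alpha-m(\theta)|$.*

**Proof.** Substitute (2.1) in (1.1) and use $V(\delta_1-\delta_2)=V^2$. This gives
$$
L(\theta,\delta_\alpha^M)-L(\theta,\delta)=\frac{p_1}{1-\alpha_0}(1-\alpha)^2V^2-2p_1(1-\alpha)\big\{V^2+(\theta_2-\theta_1)V\big\}.
$$
The expression in braces has expectation $(1+\tau)E_\theta V^2$, and $1+\tau=(1-m)/(1-\alpha_0)$. Completing the square,
$$
R(\theta,\delta_\alpha^M)-R(\theta,\delta)=\frac{p_1E_\theta V^2}{1-\alpha_0}\Big\{(\alpha-m(\theta))^2-(1-m(\theta))^2\Big\}.\qquad\square
$$

**Theorem 3.1.** *Let Assumption A hold, and let $\alpha,\alpha_1,\alpha_2$ be real.*

**(a)** *If $\alpha_1<\alpha_2\le\alpha_\infty$ or $\alpha_0\le\alpha_2<\alpha_1$, then $\delta^M_{\alpha_2}$ dominates $\delta^M_{\alpha_1}$, with strictly smaller risk throughout $\Theta_+$.*

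**(b)** *The estimator $\delta^M_\alpha$ is admissible within $\mathcal D$ if and only if $\alpha_\infty\le\alpha\le\alpha_0$.*

**Proof.** By Lemma 3.1, of two mixing constants the one nearer to $m(\theta)$ has the smaller risk at $\theta\in\Theta_+$.

**(a)** By (2.3), $\alpha_2$ is strictly nearer than $\alpha_1$ to every $m(\theta)$. Outside $\Theta_+$ the risks are equal.

**(b)** Necessity follows from (a). For sufficiency, let $\alpha_\infty\le\alpha\le\alpha_0$ and consider a rival $\beta\ne\alpha$.

- If $\beta<\alpha$, then $\alpha$ is strictly nearer than $\beta$ to $m(\theta^*)=\alpha_0$.
- If $\beta>\alpha$, then $(\alpha+\beta)/2>\alpha_\infty$. Hence $m(\theta)<(\alpha+\beta)/2$ for some $\theta\in\Theta_+$, and $\alpha$ is strictly nearer than $\beta$ to this $m(\theta)$.

In either case $\delta^M_\beta$ has the larger risk at some point, so it does not dominate $\delta^M_\alpha$. $\square$

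**Remark 3.1.** The same comparison identifies all improvements on $\delta=\delta_1^M$ within $\mathcal D$. By (a), only $\alpha<1$ need be considered. The risk of $\delta_\alpha^M$ is then nowhere larger than that of $\delta$ exactly when $(1+\alpha)/2\ge\max m=\alpha_0$, that is, when
$$
\frac{p_1-p_2}{p_1+p_2}\le\alpha<1 .
$$
For these $\alpha$ the risk is strictly smaller at every $\theta\in\Theta_+$ with $\theta_1<\theta_2$. When $p_1\ne p_2$, this range is wider than the range $\max\{0,(p_1-p_2)/p_1\}\le\alpha<1$, which GM obtain from a separate result for general convex losses.

## 4. Admissibility of Isotonic Regression Estimators in the Location Model

Let $X_i=\theta_i+Z_i$, $i=1,2$, where $-\infty<\theta_1\le\theta_2<\infty$ and $(Z_1,Z_2)$ has a known Lebesgue density. As is implicit in GM, the second moments of $Z_1$ and $Z_2$ are finite; otherwise every equivariant estimator has infinite risk. We take $\delta$ to be the BLEE $(X_1-c_1,X_2-c_2)$, where $c_i=EZ_i$.

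Put $\lambda=\theta_2-\theta_1$, $Z=Z_2-Z_1$ and $U=c_2-c_1-Z$. Let $f_Z$ be the density of $Z$ and $b$ the essential supremum of $U$. Then $V=(U-\lambda)_+$, and (2.2) becomes
$$
\tau(\lambda)=\frac{\lambda\,E(U-\lambda)_+}{E(U-\lambda)_+^2},\qquad 0\le\lambda<b. \tag{4.1}
$$
Thus $m(\lambda)$ is the function in equation (4.8) of GM, and $\alpha_\infty$ is its infimum, as it is there.

GM also describe $\alpha_\infty$ as the limit of $m(\lambda)$ for large $\lambda$. If $b<\infty$, that limit must be read as $\lambda\uparrow b$, because (4.1) is $0/0$ for $\lambda\ge b$. Part (a) below is Theorem 4.1 of GM without its log-concavity hypothesis. Part (b) evaluates both the infimum and the limit under that hypothesis.

**Theorem 4.1. (a)** *The conclusions of Theorem 3.1 hold in every such location model.*

**(b)** *If $f_Z$ is log-concave on $(-\infty,c_2-c_1)$, then $\alpha_\infty=\lim_{\lambda\uparrow b}m(\lambda)=-\infty$. In that case $\delta_\alpha^M$ is admissible within $\mathcal D$ if and only if $\alpha\le\alpha_0$.*

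**Proof. (a)** The variable $U$ has a density and mean zero, so $P(U>0)>0$. Hence Assumption A holds with $\theta^*=(0,0)$.

**(b)** We show that $\tau(\lambda)\to\infty$ as $\lambda\uparrow b$. If $b<\infty$, then $V^2\le(b-\lambda)V$ almost surely, so $\tau(\lambda)\ge\lambda/(b-\lambda)$.

Let $b=\infty$. The density $g$ of $U$ is log-concave on $(0,\infty)$ and has unbounded support there, so it is positive on a half-line. Since $g$ is integrable, some chord of $\log g$ on this half-line has slope $-r<0$. By concavity, $g(x+u)\le e^{-ru}g(x)$ for all $u\ge0$ and all $x$ to the right of that chord. Therefore, for large $\lambda$,
$$
E(U-\lambda)_+^2=2\int_0^\infty E(U-\lambda-u)_+\,du
=2\int_0^\infty\!\!\int_0^\infty v\,g(\lambda+v+u)\,dv\,du\le\frac2r\,E(U-\lambda)_+ ,
$$
and so $\tau(\lambda)\ge r\lambda/2$. $\square$

**Remark 4.1.** Moment conditions alone can force $\alpha_\infty=-\infty$. Suppose that $EU_+^{q+2}<\infty$ for some $q>0$. The derivative of $\lambda\mapsto\lambda^q(U-\lambda)_+^2$ integrates to zero over $(0,\infty)$. Taking expectations and applying Fubini's theorem,
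$$
\int_0^b\lambda^{q-1}\,E(U-\lambda)_+^2\,\{q-2\tau(\lambda)\}\,d\lambda=0 .
$$
Hence $\sup\tau\ge q/2$. In particular, $\alpha_\infty=-\infty$ whenever all moments of $U_+$ are finite.

### 4.1. Applications

**Example 4.1.1.** If $(Z_1,Z_2)$ is bivariate normal, then $Z$ is normal. If $Z_1$ and $Z_2$ are independent exponential variables, then $Z$ has an asymmetric Laplace density. Both densities are log-concave. By Theorem 4.1(b), the admissible constants in both models are those with $\alpha\le\alpha_0$, and no model-specific limit has to be computed.

**Example 4.1.2.** Let $f_Z(z)=\frac\nu2(1+|z|)^{-\nu-1}$ with $\nu>2$. This density does not satisfy the log-concavity condition. Here $U=-Z$, and (4.1) gives
$$
\tau(\lambda)=\frac{\nu-2}{2}\cdot\frac{\lambda}{1+\lambda}.
$$
By Theorem 4.1(a), the admissible constants form the bounded interval $[\alpha_0-(1-\alpha_0)(\nu-2)/2,\ \alpha_0]$. Since $EU_+^{q+2}<\infty$ for all $q<\nu-2$, the factor $1/2$ in Remark 4.1 cannot be increased.

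## 5. Admissibility of Isotonic Regression Estimators in the Scale Model

Let $X_i=\theta_iZ_i$, $i=1,2$, where $0<\theta_1\le\theta_2$ and $(Z_1,Z_2)$ has a known Lebesgue density on $(0,\infty)^2$ with finite second moments. We take $\delta$ to be the BSEE $(c_1X_1,c_2X_2)$, where now $c_i=EZ_i/EZ_i^2$.

Put $\lambda=\theta_2/\theta_1$, $Z=Z_2/Z_1$ and $c=c_1/c_2$, and let $b$ be the essential supremum of $c/Z$. Then $V=\theta_1c_1Z_1(1-\lambda Z/c)_+$, and (2.2) becomes
$$
\tau(\lambda)=\frac{(\lambda-1)\,E[Z_1(1-\lambda Z/c)_+]}{c_1\,E[Z_1^2(1-\lambda Z/c)_+^2]},\qquad1\le\lambda<b. \tag{5.1}
$$
Thus $m(\lambda)$ is the function in equation (5.5) of GM.

We assume that $P(Z<c)>0$, that is, $b>1$. This too is implicit in GM. Without it, all members of $\mathcal D$ coincide almost surely and (5.1) is $0/0$ for every $\lambda\ge1$.

**Theorem 5.1.** *The conclusions of Theorem 3.1 hold in every such scale model.*

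**Proof.** Assumption A holds with $\theta^*=(1,1)$. $\square$

Theorem 5.1 of GM is stated under two alternative sets of hypotheses. To compare the statements, let $f_Z$ be the density of $Z$, and put
$$
h_j(z)=E[Z_1^j\mid Z=z],\qquad \psi=h_2f_Z,\qquad
k_\lambda(t)=\frac{(\lambda-1)\,h_1(ct/\lambda)}{(1-t)\,h_2(ct/\lambda)},\quad 0<t<1 .
$$
Both sets require that, for each $\gamma\in(0,1)$, the ratio $\psi(\gamma z)/\psi(z)$ be increasing (respectively, decreasing) on $(0,c)$. The remaining requirements are as follows.

- **(Ha)** $k_\lambda(t)$ is increasing in $\lambda\ge1$, and increasing (respectively, decreasing) in $t$.
- **(Hb)** $k_\lambda(t)$ is decreasing in $\lambda\ge1$, and decreasing (respectively, increasing) in $t$.

Under the first set, GM assert the conclusions of Theorem 3.1, with $\alpha_\infty$ described both as the infimum and as the limit of $m$. Under the second, they assert the mirror image, with the interval $[\alpha_0,\lim m]$. The next proposition shows that the two descriptions of $\alpha_\infty$ agree and that the second case never occurs. Theorem 5.1 therefore contains both parts of their theorem.

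**Proposition 5.1. (a)** *Under the ratio condition and* (Ha), *$\alpha_\infty=\lim_{\lambda\uparrow b}m(\lambda)$.*

**(b)** *No model of this section satisfies* (Hb).

**Proof. (a)** Let $w_\lambda$ be the probability density on $(0,1)$ proportional to $(1-t)^2\psi(ct/\lambda)$. Conditioning on $Z$ in (5.1) and substituting $z=ct/\lambda$ gives $c_1\tau(\lambda)=\int k_\lambda w_\lambda$. Let $1\le\lambda<\mu<b$. Then $0\le k_\lambda\le k_\mu$. By the ratio condition with $\gamma=\lambda/\mu$, the function $w_\mu/w_\lambda$ is monotone in the same direction as $k_\lambda$. Hence
$$
\begin{aligned}
c_1\{\tau(\mu)-\tau(\lambda)\}&\ge\int_0^1 k_\lambda\,(w_\mu-w_\lambda)\\
&=\frac12\int_0^1\!\!\int_0^1\{k_\lambda(s)-k_\lambda(t)\}\{w_\mu(s)w_\lambda(t)-w_\mu(t)w_\lambda(s)\}\,ds\,dt\ \ge0 .
\end{aligned}
$$
So $m$ is decreasing, and its infimum is its limit.

**(b)** We have $k_1=0$, whereas $k_\lambda>0$ for $\lambda>1$ because $Z_1>0$. So $k_\lambda(t)$ is not decreasing in $\lambda$. $\square$

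**Remark 5.1.** Part (a) is the monotonicity statement of Lemma 5.1(a) of GM. The proof above uses their representation of $\tau$ and the classical symmetrization behind Chebyshev's integral inequality. It serves only to rewrite an infimum as a limit, and it plays no part in the proof of Theorem 5.1.

### 5.1. Applications

**Example 5.1.1.** Suppose that $b=\infty$ and that $h_2\le Ch_1$ for a constant $C$. Since $(1-\lambda Z/c)_+\le1$, equation (5.1) gives $\tau(\lambda)\ge(\lambda-1)/(Cc_1)$. The admissible constants are therefore those with $\alpha\le\alpha_0$.

This covers both scale examples of GM. For independent gamma variables with shapes $\nu_1$ and $\nu_2$, we have $h_2(z)/h_1(z)=(\nu_1+\nu_2+1)/(1+z)$. For independent power-function variables on $(0,1)$, we may take $C=1$ because $Z_1\le1$.

**Example 5.1.2.** Let $Z_2$ be standard exponential, and let $Z$ be independent of it with density $\nu z^{\nu-1}$ on $(0,1)$, where $\nu>2$. Put $Z_1=Z_2/Z$. Then $c=(\nu-2)/(\nu-1)$, the function $\psi$ is proportional to $z^{\nu-3}$ on $(0,1)$, and $k_\lambda(t)=c_1(1-1/\lambda)\,t/(1-t)$. So the ratio condition and (Ha) hold. The density $w_\lambda$ is $\mathrm{Beta}(\nu-2,3)$, whence
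$$
\tau(\lambda)=\frac{\nu-2}{2}\Big(1-\frac1\lambda\Big).
$$
The endpoint $\alpha_\infty=\alpha_0-(1-\alpha_0)(\nu-2)/2$ is finite and minimizes the risk at no parameter point. This case, which the intermediate value argument does not reach, thus arises even under the hypotheses of GM. By Theorem 5.1, $\delta^M_{\alpha_\infty}$ is admissible within $\mathcal D$.
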